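# When Is Inverse Entailment Complete for a Function-Free Theory?

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton's *inverse entailment* can miss a hypothesis $H$ even though $B\wedge H\models E$. We determine the function-free, equality-free clausal theories $B$ for which this never happens. Here $E$ and $H$ range over all clauses in the predicates of $B$, definite or not, and $H$ may contain the constants of $E$. The condition is decidable in exponential space. It implies that, in every model of $B$, each predicate is a Cartesian product or the complement of one. For constant-free hypotheses we prove a weaker necessary condition, which for Horn theories again forces Cartesian products. We then show that completeness for one given function-free theory and one ground example is 3NEXPTIME-complete, and that the smallest missed hypothesis can have triply exponential size. If the theory, the example and the hypotheses are definite, this problem is 2NEXPTIME-complete.

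## 1. Introduction

In this paper we ask when inverse entailment finds every hypothesis that explains an example. The rule was proposed in [Muggleton, 1995] and is the basis of Progol. Given a background theory $B$ and an example $E$, it forms a *bottom set* of literals and returns the clauses which subsume a part of that set.

Yamamoto showed that the rule can miss hypotheses, and that it finds exactly those which subsume $E$ relative to $B$ in Plotkin's sense [Yamamoto, 1997]. His stated purpose was to find more general conditions under which nothing is missed. He reports two sufficient conditions: his own, for ground reduced definite programs and ground unit examples, and that of [Furukawa *et al.*, 1997]. For the empty theory, sufficient conditions on the clauses go back to [Gottlob, 1987]. Later work obtained completeness by changing the rule, either by enlarging the bottom set [Muggleton, 1998] or by generalizing other intermediate theories [Inoue, 2004; Y. Yamamoto *et al.*, 2012]. As far as we know, no necessary and sufficient condition on $B$ has been given for the original rule, and the complexity of recognizing its completeness has not been determined.

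We settle both questions for function-free clausal theories. As in [Yamamoto, 1997], clauses need not be definite.

Our main result (Theorems 3 and 4) describes the theories for which the rule is complete on all examples, when hypotheses may mention constants. The rule is complete iff a subsuming value for each variable can be chosen from the argument places in which that variable occurs, without looking at the rest of the hypothesis. This is decidable. It is possible only if, in each model, every predicate is a conjunction or a disjunction of conditions on its separate arguments. So no function-free axioms can make the rule complete while leaving room for a relation such as equality on two objects or a linear order on three.

The proof starts from a connection with graph coloring (Theorem 2). Implication can detect that a graph has large chromatic number, whereas the bottom set can only exhibit cliques. This step uses constant-free hypotheses. It shows that the rule misses a constant-free hypothesis under every function-free definite program that does not force all its predicates to be Cartesian products.

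Our second result (Theorem 5) concerns one function-free theory and one ground example. Deciding whether anything is missed is complete for the following classes.

| Theory, example and hypotheses | Fixed arity bound $\ge 3$ | Unbounded arity |
|---|---|---|
| definite | NEXPTIME | 2NEXPTIME |
| arbitrary clauses | 2NEXPTIME | 3NEXPTIME |

The upper bounds take a least general generalization of a case distinction, an idea used without background theory in [Idestam-Almquist, 1995]. The NEXPTIME lower bound is an adaptation of the hardness of conjunctive query definability [Willard, 2010; ten Cate and Dalmau, 2012]. From those papers we also take the idea of a grid inside a direct product. Our other three lower bounds use exponentially or doubly exponentially many factors, so the adjacency relation of the grid must be generated inside the product.

Section 2 fixes the terminology, and Section 3 defines the notions of completeness. Section 4 contains the coloring argument, and Section 5 the characterization. Section 6 treats a single example. Section 7 lists what remains open.

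## 2. Preliminaries

### 2.1. Terminology in Logic

Except in Theorem 7, all formulas are *function-free*: their terms are variables and constants. Infinitely many constants are available, and there is no built-in equality. A *clausal theory* is a finite conjunction of clauses. We identify a clause with its set of literals. A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$.

A constant is *new* if it does not occur in the formulas introduced so far. We use three elementary facts.

- A model of $B$ remains one if we change the values of constants not in $B$.
- A consequence $T\models F$ is preserved if a constant is replaced by another throughout $T$ and $F$.
- A consistent clausal theory has an Herbrand model on any nonempty set of constants containing its own.

Clauses $C_1,\dots,C_k$ have a *least general generalization* (lgg). It subsumes each $C_i$ and is subsumed by every clause that subsumes them all [Plotkin, 1970]. If the clauses are function-free and have $t$ terms altogether, the lgg has at most $t^k$ terms, one for each $k$-tuple of terms.

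### 2.2. Inverse entailment and answers

Inverse entailment begins by replacing the variables of $E$ with new constants. We may therefore assume that $E$ is ground. Let $\overline E$ be the set of complements of its literals.

**Definition.** The *bottom set* $\mathrm{Bot}(E,B)$ consists of the ground literals $L$ with $B\wedge\overline E\models\neg L$. A clause $H$ is *derivable* from $E$ under $B$ if $H\theta\subseteq \mathrm{Bot}(E,B)$ for some $\theta$.

**Theorem 1 ([Yamamoto, 1997]).** *If $B\not\models E$, then $H$ is derivable from $E$ under $B$ iff $H$ subsumes $E$ relative to $B$ in the sense of [Plotkin, 1971].*

Our results therefore also say when relative subsumption coincides with relative implication. The proofs use only the definition of derivability, in the following dual form.

**Definition.** A *query* is a finite set of literals, read as a conjunction. A *description* is a ground query. An *answer* to a query $\psi$ over a description $\varphi$ is a ground substitution $\theta$ such that $B\wedge\varphi\models\psi\theta$.

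Let $\varphi=\overline E$, and let $\psi$ consist of the complements of the literals of $H$. Then $B\wedge H\models E$ iff $B\wedge\varphi\models\exists\psi$. Moreover, $H$ is derivable iff $\psi$ has an answer over $\varphi$.

## 3. Completeness for a Theory and for an Example

**Definition.** A clause $H$ *explains* $E$ under $B$ if $B\wedge H\models E$. It is *missed* if it explains $E$ but is not derivable.

As in the implication relation of [Yamamoto, 1997], we do not require $B\wedge H$ to be consistent. If $H$ is missed then so is $H\vee E$, and the latter is consistent with $B$ whenever $E$ is.

**Definition.** Inverse entailment is

1. *complete for $(B,E)$* if no clause built from variables and the symbols of $B$ and $E$ is missed;
2. *complete for $B$* if it is complete for $(B,E)$ for every ground clause $E$ in the predicates of $B$;
3. *weakly complete for $B$* if, for every such $E$, no constant-free clause in the predicates of $B$ is missed.

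Thus completeness for $B$ says that $\psi$ has an answer over $\varphi$ whenever $B\wedge\varphi\models\exists\psi$ and the constants of $\psi$ occur in $B$ or $\varphi$. Theorem 4 will show that this restriction on constants can be dropped.

**Example 1.** Let $B_1$ be the theory of total preorders:

$$(le(x,y),\,le(y,x)\leftarrow)\ \wedge\ (le(x,z)\leftarrow le(x,y),\,le(y,z)).$$

Inverse entailment is weakly complete for $B_1$. Given a description $\varphi$ consistent with $B_1$, draw an arc $c\to d$ of weight 0 for each $le(c,d)\in\varphi$, and an arc $d\to c$ of weight 1 for each $\neg le(c,d)\in\varphi$. No cycle has positive weight. Let $m$ be the largest weight of a path, with $m=0$ for empty $\varphi$.

Mapping each constant to the largest weight of a path ending in it makes the chain $0<\dots<m$ a model of $B_1\wedge\varphi$. A path of weight $m$ supplies constants $c_0,\dots,c_m$ for which all literals of this chain are entailed. An entailed constant-free query holds in the chain, and so has an answer among the $c_i$.

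By Theorem 3 below, inverse entailment is not complete for $B_1$.

## 4. A Bound from Graph Coloring

In Sections 4 and 5 we fix $B$ and use only its predicates. Let $\kappa$ be the number of its constants, and let $a\ge1$ bound its arities.

**Definition.** A *place* $\rho$ consists of a sign, a predicate and one of its argument positions. We write $\rho(z,\mathbf y)$ for the literal of that sign and predicate which has $z$ at the chosen position and the tuple $\mathbf y$ at the others. The place with the opposite sign is $\bar\rho$. The *$\rho$-row* of an element $\alpha$ of a model $M$ is

$$\rho[\alpha]=\{\mathbf e\mid M\models\rho(\alpha,\mathbf e)\}.$$

A row is *full* if it contains all tuples, and *proper* if it is neither empty nor full.

Put $q=\kappa+5a+1$. Fix a finite triangle-free graph $G$ of chromatic number at least $q$ [Mycielski, 1955], and let $w$ be its number of vertices.

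**Theorem 2.** *Suppose that inverse entailment is weakly complete for $B$. Then no model of $B$ has, at any one place, $w$ rows which are pairwise incomparable under inclusion.*

*Proof.* Suppose that a model $M$ has pairwise incomparable rows $\rho[\alpha_v]$, indexed by the vertices of $G$. For $v\ne v'$ choose $\mathbf e(v,v')\in\rho[\alpha_v]\setminus\rho[\alpha_{v'}]$. Orient the edges of $G$. Take a new constant $u_v$ for each vertex and a tuple $\mathbf c_{vv'}$ of new constants for each arc. Put

$$\begin{aligned}
\varphi&=\{\rho(u_v,\mathbf c_{vv'}),\ \bar\rho(u_{v'},\mathbf c_{vv'})\mid (v,v')\text{ is an arc}\},\\
\psi&=\{\rho(x_i,\mathbf y_{ij}),\ \bar\rho(x_j,\mathbf y_{ij})\mid 1\le i<j\le q\}.
\end{aligned}$$

Every map $h$ from vertices to vertices which separates adjacent vertices yields a model $M_h$ of $B\wedge\varphi$: interpret $u_v$ as $\alpha_{h(v)}$ and $\mathbf c_{vv'}$ as $\mathbf e(h(v),h(v'))$.

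In any model of $B\wedge\varphi$, the map $v\mapsto\rho[u_v]$ is a proper coloring of $G$. Hence there are $q$ different rows. They can be listed so that none is contained in a later one, and then they satisfy $\psi$. By weak completeness $\psi$ has an answer $\theta$, and we may assume that it uses only constants of $B$ and $\varphi$.

The constants $x_i\theta$ have pairwise different values in every model of $B\wedge\varphi$. At least $5a+1$ of them are not in $B$. Hence six of them are of the same kind: either all have the form $u_v$, or all occupy the same position in tuples $\mathbf c_{vv'}$. Give $u_v$ the index $(v,v)$, and give a member of $\mathbf c_{vv'}$ the index $(v,v')$.

Color a pair of these six indices $(v,v')$, $(t,t')$ red if $v$ and $t$ are adjacent. Otherwise color it blue if $v'$ and $t'$ are adjacent. If all pairs were colored, there would be a monochromatic triangle, and thus a triangle in $G$. So some pair is uncolored.

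If this pair consists of two arcs, then $\{v,t\}$ and $\{v',t'\}$ are disjoint, since $v=t'$ or $t=v'$ would make $v$ and $t$ adjacent. For either kind we can therefore define $h$ by $h(t)=v$, $h(t')=v'$, and $h(s)=s$ elsewhere. This map separates adjacent vertices. In $M_h$ two of our six constants have the same value, a contradiction. ∎

**Definition.** A relation is a *box* if it has the form $U_1\times\dots\times U_n$. Relations of arity 0 count as boxes.

A relation is a box iff, at each positive place, all nonempty rows coincide. Indeed, the latter condition says that any coordinate of a tuple in the relation can be replaced by any element of the corresponding projection.

**Corollary 1.** *If $B$ consists of Horn clauses and inverse entailment is weakly complete for $B$, then every predicate is a box in every model of $B$.*

*Proof.* Otherwise some model $M$ has a positive place $\rho$ with $\mathbf e\in\rho[\alpha]\setminus\rho[\beta]$ and $\mathbf g\in\rho[\beta]$. The direct power $M^w$ is a model of the Horn theory $B$. Let $\alpha_i$ have $\alpha$ in coordinate $i$ and $\beta$ elsewhere. The tuple with $\mathbf e$ in coordinate $i$ and $\mathbf g$ elsewhere belongs to $\rho[\alpha_j]$ iff $j=i$. This contradicts Theorem 2. ∎

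## 5. Complete Background Theories

We first show that completeness provides an element which combines the rows of two given elements.

**Lemma 1.** *Suppose that inverse entailment is complete for $B$. For any elements $\alpha,\beta$ of a model $M$ of $B$ there is an element $\gamma$ such that, for every place $\rho$:*

1. *if $\rho[\alpha]$ and $\rho[\beta]$ are nonempty, then $\rho[\gamma]$ is nonempty;*
2. *if $\rho[\alpha]$ and $\rho[\beta]$ intersect, then $\rho[\gamma]\supseteq\rho[\alpha]\cup\rho[\beta]$.*

*Proof.* Let $\Lambda_1\supseteq\Lambda_2$ be the sets of places satisfying the premises of 1 and 2. We may assume $\Lambda_1\ne\emptyset$. Let $i,j$ range over $1,\dots,w|\Lambda_2|+2$. With new constants, put

$$\begin{aligned}
\varphi&=\{\rho(u_i,\mathbf c_{i\rho})\mid\rho\in\Lambda_1,\text{ all }i\}\cup\{\rho(u_i,\mathbf d_{j\rho})\mid\rho\in\Lambda_2,\ i\ne j\},\\
\psi&=\{\rho(z,\mathbf y_\rho)\mid\rho\in\Lambda_1\}\cup\{\rho(z,\mathbf d_{j\rho})\mid\rho\in\Lambda_2,\text{ all }j\}.
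\end{aligned}$$

Suppose that $\exists\psi$ fails in a model of $B\wedge\varphi$. Then for each $i$ some $\rho(u_i,\mathbf d_{i\rho})$ with $\rho\in\Lambda_2$ is false. The same $\rho$ occurs for $w$ indices, and the corresponding rows $\rho[u_i]$ are pairwise incomparable. This contradicts Theorem 2. So $\psi$ is entailed and has an answer $\theta$. Let $c=z\theta$.

In $M$, interpret every $u_i$ as $\alpha$, every $\mathbf c_{i\rho}$ as a member of $\rho[\alpha]$, and every $\mathbf d_{j\rho}$ as a member of $\rho[\alpha]\cap\rho[\beta]$. Then $\varphi$ holds, and hence so does $\psi\theta$. The value $\gamma$ of $c$ therefore satisfies 1.

For 2, let $\rho\in\Lambda_2$, $\delta\in\{\alpha,\beta\}$ and $\mathbf e\in\rho[\delta]$. If $c$ is $u_i$ or occurs in some $\mathbf c_{i\tau}$, put $j=i$. Otherwise choose $j$ so that $c$ occurs in no $\mathbf d_{j\tau}$. Change the value of $\mathbf d_{j\rho}$ to $\mathbf e$. For every $i\ne j$, change $u_i$ to $\delta$ and each $\mathbf c_{i\tau}$ to a member of $\tau[\delta]$. Then $\varphi$ still holds, and $c$ still has the value $\gamma$. Thus $\mathbf e\in\rho[\gamma]$. ∎

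**Lemma 2.** *If inverse entailment is complete for $B$, then each place has at most one proper row in each model of $B$.*

*Proof.* We first show that two different proper rows $\rho[\alpha]$ and $\rho[\beta]$ in any model are complements of each other. Take $\gamma$ from Lemma 1. Both $\rho[\gamma]$ and $\bar\rho[\gamma]$ are nonempty.

Suppose that $\rho[\alpha]$ and $\rho[\beta]$ intersect. Their union lies in $\rho[\gamma]$ and so is not full. Hence $\bar\rho[\alpha]$ and $\bar\rho[\beta]$ intersect too, and their union lies in $\bar\rho[\gamma]$. This gives $\rho[\alpha]=\rho[\gamma]=\rho[\beta]$, a contradiction. So the two $\rho$-rows are disjoint. By symmetry the two $\bar\rho$-rows are disjoint, as claimed.

Now suppose that such rows exist in a model $M$. For $\tau\in\{\rho,\bar\rho\}$ put, with new constants,

$$\begin{aligned}
\varphi&=\{\rho(u,\mathbf c),\ \bar\rho(u,\mathbf d),\ \bar\rho(u',\mathbf c),\ \rho(u',\mathbf d),\ \tau(v,\mathbf g)\},\\
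\psi&=\{\bar\tau(z,\mathbf g),\ \tau(z,\mathbf y)\}.
\end{aligned}$$

In every model of $B\wedge\varphi$ the rows of $u$ and $u'$ are proper and different, hence complementary. One of them provides a value for $z$. So $\psi$ has an answer $\theta$.

In $M$, fix values of $u,u',\mathbf c,\mathbf d$ satisfying the first four literals. We can give $\mathbf g$ any value and satisfy $\varphi$ by choosing $v\in\{\alpha,\beta\}$. Clearly $z\theta\ne v$. If $z\theta$ did not occur in $\mathbf g$, its value would be fixed. Its $\bar\tau$-row would then be full and its $\tau$-row nonempty, which is impossible. So $z\theta$ occurs in $\mathbf g$.

Give all members of $\mathbf g$ the value $\alpha$. We obtain $M\models\bar\tau(\alpha,\alpha,\dots,\alpha)$. This holds for both choices of $\tau$, a contradiction. ∎

**Theorem 3.** *If inverse entailment is complete for the function-free clausal theory $B$, then in every model of $B$ each predicate is a box or the complement of a box.*

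*Proof.* Suppose that a relation $R$ is neither. Some positive place, say at position $i$, has two different nonempty rows. By Lemma 2 one is proper and the other is full. Likewise some negative place, say at position $j$, has a full row.

So one element at position $i$ forces a tuple into $R$, and another at position $j$ forces it out. This requires $i=j$. Every row at every other position is then proper. By Lemma 2 the rows at each such place coincide, so $R$ depends only on position $i$. But then position $i$ has no proper row, a contradiction. ∎

We now give the exact condition.

**Definition.** Let $\Lambda$ be a set of places. In a model, let $D(\Lambda)$ be the set of elements $\alpha$ such that $\rho[\alpha]\ne\emptyset$ for all $\rho\in\Lambda$. We call $\Lambda$ *inhabited* if $D(\Lambda)\neq\emptyset$. An element $\gamma$ is *$\Lambda$-dominant* if $\rho[\alpha]\subseteq\rho[\gamma]$ for all $\alpha\in D(\Lambda)$ and $\rho\in\Lambda$.

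We write $\Lambda_\psi(t)$ for the set of places at which a term $t$ occurs in a query $\psi$. A *$\Lambda$-star* is a query $\{\rho(z,\mathbf y_\rho)\mid\rho\in\Lambda\}$ in which $z$ and all members of the $\mathbf y_\rho$ are distinct variables. Its existential closure says that $\Lambda$ is inhabited. A *ground star* has new constants instead of these variables, and the constant replacing $z$ is its *center*.

If $B$ has $\pi$ predicates and $r$ places, put $\nu=2\pi a(1+ra)(2^r+\kappa)^a$.

**Theorem 4.** *For a function-free clausal theory $B$ the following are equivalent.*

1. *Inverse entailment is complete for $B$.*
2. *For every description $\varphi$ and every $\Lambda$ which is inhabited in all models of $B\wedge\varphi$, some one constant is $\Lambda$-dominant in all these models.*
3. *Condition 2 holds for the descriptions with at most $\nu$ constants outside $B$.*
4. *For every description $\varphi$ there is a map $s$ from sets of places to constants such that, whenever $B\wedge\varphi\models\exists\psi$, the substitution $x\mapsto s(\Lambda_\psi(x))$ is an answer to $\psi$. Here $\psi$ may contain any constants.*

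*Proof.* We use the following immediate consequence of dominance.

$(*)$ If a true literal has an element of $D(\Lambda)$ at a place in $\Lambda$, it stays true when that occurrence is replaced by a $\Lambda$-dominant element.

$1\Rightarrow2$. Let $\Lambda$ be inhabited in all models of $B\wedge\varphi$. We may assume $\Lambda\ne\emptyset$. By 1, the $\Lambda$-star has an answer $\theta_0$ over $\varphi$. Take two disjoint ground stars $S_i=\{\rho(u_i,\mathbf c_{i\rho})\mid\rho\in\Lambda\}$, and put

$$\psi=\{\rho(z,\mathbf c_{i\rho})\mid\rho\in\Lambda,\ i=1,2\}.$$

By Lemma 2, any two nonempty rows at one place intersect. Lemma 1, applied to $u_1$ and $u_2$, therefore gives $B\wedge\varphi\wedge S_1\wedge S_2\models\exists\psi$. Let $z\mapsto c$ be an answer. By symmetry we may assume that $c$ does not occur in $S_2$.

Replace the constants of $S_1$ by the corresponding values of $\theta_0$. This turns $S_1$ into a consequence of $B\wedge\varphi$, and turns $c$ into a constant $c'$ outside $S_2$. Hence

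$$B\wedge\varphi\wedge S_2\models\rho(c',\mathbf c_{2\rho})\qquad(\rho\in\Lambda).$$

Since the constants of $S_2$ are new, $c'$ is $\Lambda$-dominant in every model of $B\wedge\varphi$.

$2\Rightarrow4$. Let $s(\Lambda)$ be the constant given by 2 if its premise holds, and any constant otherwise. Suppose $B\wedge\varphi\models\exists\psi$. Each model of $B\wedge\varphi$ has an assignment satisfying $\psi$, and this assignment puts each variable $x$ in $D(\Lambda_\psi(x))$. So $s(\Lambda_\psi(x))$ is dominant in every such model. Applying $(*)$ to one occurrence at a time, we see that each literal of $\psi$ is true under the stated substitution.

The implications $4\Rightarrow1$ and $2\Rightarrow3$ are trivial.

$3\Rightarrow2$. Applying 3 to a ground star shows that every model of $B$ in which a set $\Lambda$ is inhabited has a $\Lambda$-dominant element.

Let $\varphi$ be any description. The *pattern* of one of its literals is obtained by replacing each constant $c$ outside $B$ with the set $\Lambda_\varphi(c)$. Choose one literal for each pattern that occurs. Replace each occurrence in it of a constant $c$ outside $B$ by a separate new constant, and add a ground $\Lambda_\varphi(c)$-star with that center. Let $\varphi'$ be the resulting description. It has at most $\nu$ constants outside $B$. There is a map $g$ on these constants with $\varphi'g\subseteq\varphi$: send each center to its original constant $c$, and each star literal to a literal of $\varphi$ which has $c$ at that place.

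Every model of $B\wedge\varphi'$ becomes a model of $B\wedge\varphi$ if we give each constant $c$ of $\varphi$ outside $B$ a $\Lambda_\varphi(c)$-dominant value. Such a value exists because of the stars. Each literal of $\varphi$ then follows by $(*)$ from the copy of its pattern.

Suppose that $\Lambda$ is inhabited in all models of $B\wedge\varphi$. By the preceding paragraph it is inhabited in all models of $B\wedge\varphi'$. By 3, some constant $d$ is $\Lambda$-dominant in all of the latter. Any model of $B\wedge\varphi$ satisfies $\varphi'$ when the new constants are interpreted through $g$. So $dg$ is $\Lambda$-dominant in all models of $B\wedge\varphi$. ∎

**Corollary 2.** *Whether inverse entailment is complete for a given function-free clausal theory is decidable in EXPSPACE.*

*Proof.* Let $C$ consist of the constants of $B$ and $\nu$ others. To check condition 3, enumerate the descriptions $\varphi$ on $C$, the sets $\Lambda$, and the candidate constants $c$. It suffices to take $c\in C$, since a successful constant outside $C$ can be replaced by any other.

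Inhabitation in all models is checked on the Herbrand models on $C$. Dominance of $c$ says that $B\wedge\varphi$ and a ground star $\{\rho(u,\mathbf c_\rho)\mid\rho\in\Lambda\}$ imply each $\rho(c,\mathbf c_\rho)$. This is checked on the Herbrand models which also include the constants of the star. All these objects have size $2^{|B|^{O(1)}}$. ∎

**Example 2.** Let $B_2$ be the clausal form of $r(x,y)\leftrightarrow p(x)\wedge p(y)$. The hypothesis $p(x)\leftarrow$ explains $r(c,d)\leftarrow$ and is missed. So the converse of Theorem 3 fails.

For $B_2\wedge\neg p(0)$, however, inverse entailment is complete. If all places in $\Lambda$ are negative, the constant $0$ is dominant. If $\Lambda$ has a positive place and is inhabited in all models of a description, then the description contains a positive literal. Any constant in this literal satisfies $p$, and so has the same rows as every member of $D(\Lambda)$.

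## 6. Completeness for a Single Example

A theory which fails the condition of Theorem 4 may still miss nothing for the example at hand. Recognizing this is, in general, strictly harder than the problem of Corollary 2.

**Theorem 5.** *Let the input be a function-free clausal theory $B$ and a ground clause $E$.*

1. *Deciding completeness for $(B,E)$ is 3NEXPTIME-complete. For any fixed arity bound of at least 3, it is 2NEXPTIME-complete.*
2. *If $B$ and $E$ are definite and only definite hypotheses are considered, the problem is 2NEXPTIME-complete. For any fixed arity bound of at least 3, it is NEXPTIME-complete.*

### 6.1. Upper bounds

We may assume $B\not\models E$. Let $B$ and $E$ have $t$ constants and an Herbrand base of size $b$. If they have no constant, add one and read it as a variable in the clauses below.

For each Herbrand model $M$ of $B\wedge\overline E$, let $C_M$ consist of all ground literals false in $M$. A clause $H$ is false in $M$ iff it subsumes $C_M$. Hence $H$ explains $E$ iff it subsumes the lgg $H^*$ of all the $C_M$. A clause subsuming a derivable clause is derivable. So inverse entailment is complete for $(B,E)$ iff $H^*$ is derivable. The clause $H^*$ has at most $t^{2^b}$ terms.

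In the definite case, let $M_0$ be the least model of $B$ and the body of $E$. A *chain* is a sequence $A_0,\dots,A_{k-1}$ of ground atoms with one common predicate such that $A_i\notin M_i$ and the head of $E$ is in $M_k$. Here $M_{i+1}$ is the least model of $B$ containing $M_i$ and $A_i$.

For each chain, the lgg of the clauses $A_i\leftarrow M_i$ is definite and explains $E$. Conversely, a definite $H$ which explains $E$ is false in $M_i$ as long as $M_i$ lacks the head of $E$. Taking for $A_i$ the head of a false instance produces a chain whose lgg is subsumed by $H$. So it is necessary and sufficient that all these lggs be derivable. There are at most $(b+1)^b$ of them, each with at most $t^b$ terms.

In both cases we compute the bottom set on these constants by enumerating Herbrand interpretations, and guess the subsuming substitutions. The number $b$ is exponential in general and polynomial for bounded arity. This gives the four upper bounds.

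### 6.2. A grid in a power

For sets $A_x$ $(x\in X)$ of ground atoms, the *product* $\prod_xA_x$ consists of the atoms $p(f_1,\dots,f_k)$, with functions $f_i$ on $X$ as arguments, such that $p(f_1(x),\dots,f_k(x))\in A_x$ for every $x$. We write $S^X$ if every factor is $S$. We read a product as a query by treating its arguments as variables. A *homomorphism* is a map on arguments which sends atoms to atoms.

A *tile system* consists of finitely many tiles, horizontal and vertical compatibility relations, and two sets of tiles permitted at the corners $(0,0)$ and $(N-1,N-1)$ of an $N\times N$ square. Given a tile system and $n$ in unary, tileability is 2NEXPTIME-complete for $N=2^{2^n}$ and 3NEXPTIME-complete for $N=2^{2^{2^n}}$. This follows from the standard encoding of computations by tilings [van Emde Boas, 1997].

We define a fixed set $S$ of atoms. Its *source constants* are

- the bits $0$ and $1$;
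- the pairs $(b,b')$ with $b\in\{\triangleright,0,1\}$ and $b'\in\{0,1,\triangleleft\}$;
- the states $\langle\sigma,b\rangle$ with $\sigma\in\{<,=,>\}$ and $b\in\{\triangleright,0,1,\triangleleft\}$;
- the cells $[b,e]$ with $b,e\in\{0,1\}$.

Put $I_<=\{(1,0)\}$, $I_==\{(0,1)\}$ and $I_>=\{(0,0),(1,1)\}$. The atoms of $S$ are:

- $zero(0)$, $one(1)$, $start(\langle=,\triangleright\rangle)$, $first([0,0])$ and $last([1,1])$;
- $step_d((b,b'),\langle\sigma,b\rangle,\langle\sigma',b'\rangle)$ for $d\in\{0,1\}$, where $\sigma'$ is the result of comparing $b'$ with $d$ if $\sigma$ is $=$ and $b'$ is a bit, and $\sigma'=\sigma$ otherwise;
- $hor(\langle\sigma,\triangleleft\rangle,[b,e],[b',e])$ and $ver(\langle\sigma,\triangleleft\rangle,[e,b],[e,b'])$ for $(b,b')\in I_\sigma$ and $e\in\{0,1\}$;
- $link(c,c')$ for all source constants $c,c'$.

A tile system determines a set $K$ of atoms. Its *target constants* are $on$, $\mathit{off}$ and the tiles. Its atoms are:

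- $zero(on)$, $one(on)$ and $start(on)$;
- $first(t)$ and $last(t)$ for the tiles $t$ permitted at the respective corners;
- $step_d$ of every triple over $\{on,\mathit{off}\}$ except $(on,on,\mathit{off})$;
- $hor(on,t,t')$ for horizontally compatible tiles and $hor(\mathit{off},t,t')$ for all tiles, and likewise for $ver$;
- $link(c,c')$ for all target constants $c,c'$.

Let $m\ge1$, let $X=\{0,1\}^m$ be ordered lexicographically, and let $N=2^{2^m}$. Extend each word $x\in X$ by $x_0=\triangleright$ and $x_{m+1}=\triangleleft$. We distinguish the following elements of $S^X$.

- The *seeds* are the functions $\xi_j(x)=(x_j,x_{j+1})$ for $0\le j\le m$.
- For $v\in X$ and $0\le j\le m+1$, let $z_{v,j}(x)=\langle\sigma,x_j\rangle$, where $\sigma$ compares the first $\min(j,m)$ bits of $x$ with those of $v$.
- The *marked* elements are the seeds, the $z_{v,j}$, and the constant functions $0$ and $1$.
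- The *grid points* are the cell-valued functions. Such a function is a pair of binary numerals whose digit positions are the members of $X$, in increasing significance. It is thus a point of the $N\times N$ square.

**Lemma 3.**

1. *If a homomorphism $S^X\to K$ sends all seeds to $on$, then the square can be tiled.*
2. *Let $Y$ be a set of elements of $S^X$. Suppose that its grid points are assigned tiles, respecting all adjacency and corner conditions among them. Send the marked elements of $Y$ to $on$ and its remaining elements to $\mathit{off}$. Then every atom of $S^X$ on $Y$ is mapped into $K$.*

*Proof.* We make three observations.

(a) The power contains $start(z_{v,0})$ and $step_d(\xi_j,z_{v,j},z_{v,j+1})$, where $d=v_{j+1}$ for $j<m$ and $d$ is arbitrary for $j=m$.

(b) If $step_d(f,z,z')\in S^X$ and $f,z$ are marked, then $z'$ is marked. Indeed, $f=\xi_j$ and $z=z_{v,k}$ for some $j,k,v$. The atom requires $x_j=x_k$ for all $x$, so $j=k$. Then $z'=z_{v',j+1}$, where $v'$ is $v$ with bit $j+1$ set to $d$, or $v'=v$ if $j=m$.

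(c) We have $hor(z,g,g')\in S^X$ for some marked $z$ iff $g'$ is the right neighbor of the grid point $g$. Indeed, $z$ must be some $z_{v,m+1}$. The atom then says that the second numerals agree, and that the first numeral changes from 1 to 0 below position $v$, from 0 to 1 at $v$, and nowhere above $v$. This is binary incrementation. The same holds for $ver$.

For 1, observation (a) forces every $z_{v,j}$ to $on$. By (c) and the atoms $first$ and $last$, the images of the grid points form a tiling. For 2, the $step$ atoms are preserved by (b), the $hor$ and $ver$ atoms by (c), and the others by definition. ∎

### 6.3. Lower bounds for clausal theories

Let $m=2^n$, and let $\mathrm{bin}(j)$ be the $n$-bit numeral of $j$. For $x\in X$ put

$$A_x=S\cup\{seed_0(\xi_0(x)),\ seed_m(\xi_m(x))\}\cup\{seed(\mathrm{bin}(j-1),\xi_j(x))\mid1\le j<m\},$$

and let $A=\prod_xA_x$. Obtain $K'$ from $K$ by adding $seed_0(on)$, $seed_m(on)$, and $seed$ of every tuple over $\{on,\mathit{off}\}$ except $(on,\dots,on,\mathit{off})$.

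A homomorphism $A\to K'$ sends the constant functions $0$ and $1$ to $on$, and hence sends every seed to $on$. The map of Lemma 3(2) preserves the added atoms: if the first $n$ arguments of a $seed$ atom are marked, they are constant, and its last argument is a seed. So $A$ maps to $K'$ iff the square can be tiled.

We next describe all the sets $K'\cup A_x$ by one small theory $\Theta$. Call their predicates *visible*. The theory also has *hidden* predicates $bit$, $flag$, $val_0$ and $val_1$. Its facts are the atoms of $S$ and $K$, together with $seed_0(on)$, $seed_m(on)$, $bit(0)$, $bit(1)$, $flag(on)$ and $flag(\mathit{off})$. For bits $b,b'$ and tuples $\mathbf y$ of fewer than $n$ variables, it has the clauses

$$\begin{aligned}
val_0(y_1,\dots,y_n),\ val_1(y_1,\dots,y_n)&\leftarrow bit(y_1),\dots,bit(y_n),\\
seed_0((\triangleright,b))&\leftarrow val_b(0,\dots,0),\\
seed_m((b,\triangleleft))&\leftarrow val_b(1,\dots,1),\\
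seed(\mathbf y,0,1,\dots,1,(b,b'))&\leftarrow val_b(\mathbf y,0,1,\dots,1),\ val_{b'}(\mathbf y,1,0,\dots,0).
\end{aligned}$$

Finally it has the $n+1$ instances of

$$seed(y_1,\dots,y_{n+1})\leftarrow flag(y_1),\dots,flag(y_{n+1})$$

in which either one of $y_1,\dots,y_n$ is replaced by $\mathit{off}$, or $y_{n+1}$ is replaced by $on$. Every model of $\Theta$ satisfies some $K'\cup A_x$. Each $K'\cup A_x$ is exactly the visible part of an Herbrand model.

Make two copies $\Theta^1,\Theta^2$, renaming the hidden predicates and the source constants apart. Add a propositional atom $sw_i$ to the body of every clause of $\Theta^i$, including its facts. Let $B$ consist of these clauses and $sw_1\vee sw_2$. Let $E$ be a new propositional atom $goal$. We claim that inverse entailment is complete for $(B,E)$ iff $A$ maps to $K'$.

The query $A$ is entailed by $B$. The visible atoms entailed by $B\wedge\neg goal$ are exactly those of $K'$, because the two copies have disjoint source constants. So the clause $goal\leftarrow A$ is missed unless $A$ maps to $K'$.

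Conversely, suppose that $A$ maps to $K'$ and $B\wedge\neg goal\models\exists\psi$. Each $sw_i$ can be true or false in a model. When $sw_i$ is false, the hidden predicates of $\Theta^i$ can be empty or full. The visible predicates can be full, since they occur only in heads. Consequently $\psi$ contains only visible atoms and possibly $\neg goal$, which we may discard.

For each $x$ and $i$ there is a substitution $\theta_{x,i}$ mapping $\psi$ into $K'\cup A_x^i$. Split $\psi$ into its connected *parts*, where atoms are adjacent if they share a variable. Each $\theta_{x,i}$ maps a part entirely into $K'$ or entirely into $A^i_x$.

If some $\theta_{x,i}$ maps the part into $K'$, the part has an answer. Otherwise it maps into both copies, so it has no constants. Then $y\mapsto(y\theta_{x,1})_{x\in X}$ maps it into $A$, and hence into $K'$. Together these answers give an answer to $\psi$. This proves the claim, and with it 3NEXPTIME-hardness.

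For bounded arity take $m=n$. Replace $seed$ by unary predicates, with $seed_j(\xi_j(x))\in A_x$ and $seed_j(on)\in K'$ for every $j$. In $\Theta$, choose the bit $x_j$ by a propositional clause $val_{j,0}\vee val_{j,1}$, and derive each seed atom from the bits on which it depends. The same proof gives 2NEXPTIME-hardness with arities at most 3.

### 6.4. Lower bounds for definite programs

Again take $m=n$ and $E=goal$. The facts of $B$ are $K$ and two copies $S^1,S^2$ of $S$ with disjoint constants. Introduce predicates $p_j$ of arity $j+1$ for $0\le j\le m$, with the rules

$$\begin{aligned}
goal&\leftarrow p_j(on,\dots,on) &&(0\le j\le m),\\
goal&\leftarrow \textstyle\bigwedge_{i\in\{1,2\},\,b\in\{0,1\}}p_0((\triangleright,b)^i),\\
p_j(\mathbf y,(b,b')^i)&\leftarrow\textstyle\bigwedge_{b''}p_{j+1}(\mathbf y,(b,b')^i,(b',b'')^i) &&(0\le j<m).
\end{aligned}$$

In the last rule $b'$ is a bit. The symbol $b''$ ranges over $\{0,1\}$ if $j+1<m$, and equals $\triangleleft$ otherwise. By unfolding the rules, a set of ground $p_j$-atoms implies $goal$ under $B$ iff it contains $p_j(on,\dots,on)$ or all the atoms

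$$p_j(\xi_0(x)^i,\dots,\xi_j(x)^i)\qquad(x\in X,\ i=1,2).\tag{1}$$

The clause $p_m(\xi_0,\dots,\xi_m)\leftarrow S^X$ explains $goal$. If it is derivable, it has an instance with head $p_m(on,\dots,on)$ whose body consists of facts. The $link$ atoms put this whole body in $K$. By Lemma 3 the square can be tiled.

Conversely, assume a tiling, and let a definite clause $H$ explain $goal$. Some instance of its body holds in the least model of $B$, so the body uses only predicates of $S$. Its head predicate must be $goal$ or some $p_j$. If the head is $goal$, or some instance with a true body has the head $p_j(on,\dots,on)$, then $H$ is derivable.

Otherwise every atom (1) is the head of an instance with a true body. All head arguments are then variables. Every part of the body containing a head variable maps into both copies of $S$, and so is constant-free. As in Section 6.3, we map these parts into $S^X$, with the head variables going to seeds. Lemma 3 maps them on into $K$, with the head variables going to $on$. On the other parts we keep any satisfying substitution. Thus $H$ is derivable, which proves 2NEXPTIME-hardness.

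For bounded arity we use the following result: given digraphs $G_0,\dots,G_k$, it is NEXPTIME-complete to decide whether $G_1\times\dots\times G_k$ has a homomorphism to $G_0$ [ten Cate and Dalmau, 2012, Theorem 1]. Assume that the graphs are disjoint and $k\ge2$. Let $B$ contain their edges, the facts $in(c_i,v)$ for the vertices $v$ of $G_i$, and the rules

$$goal\leftarrow p(c_0),\qquad goal\leftarrow p(c_1),\dots,p(c_k).$$

As above, a missed definite clause must have a head $p(y)$ and a body satisfiable in the facts with $y=c_i$ for every $i\ge1$. The part containing $y$ is constant-free and maps into the product of the $k$ extended graphs. If $G_1\times\dots\times G_k$ maps to $G_0$, this part is satisfiable with $y=c_0$, so the clause is derivable. Conversely, the clause whose body is that product, with $y=(c_1,\dots,c_k)$, explains $goal$. It is derivable only if $G_1\times\dots\times G_k$ maps to $G_0$. This finishes the proof of Theorem 5. ∎

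### 6.5. Two consequences of the construction

**Theorem 6.** *For every $n\ge1$ there are a function-free clausal theory with $O(n^2)$ symbol occurrences and a propositional example such that a constant-free definite hypothesis is missed, while every missed hypothesis has at least $2^{2^{2^n}}$ variables.*

*Proof.* Use Section 6.3 with two tiles. Require neighbors to be equal, and require the first tile at $(0,0)$ and the second at $(N-1,N-1)$. There is no tiling, so $goal\leftarrow A$ is missed.

Suppose that an entailed query has fewer than $N$ variables. Each of its parts has an answer or maps into $A$. In the second case its image $Y$ misses a column of the square. Put the first tile to the left of that column and the second to the right. By Lemma 3(2), extended to the seed atoms as in Section 6.3, the part maps into $K'$. So the query has an answer. ∎

By Section 6.1, triply exponential size is also sufficient for finding a missed hypothesis when there is one. Finally we show that decidability is lost when function symbols are admitted.

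**Theorem 7.** *For clausal theories with function symbols, completeness for $(B,E)$ is $\Pi^0_2$-complete.*

*Proof.* Explanation and derivability are both recursively enumerable, which gives the upper bound.

Given a Turing machine, take a definite program which defines the numerals $s^k(0)$ by $nat$, and the inputs on which the machine halts by $halt$. Treat its predicates as hidden. With new constants $c,d$, add

$$p(x,c)\leftarrow nat(x),\qquad p(x,d)\leftarrow nat(x),halt(x).$$

Form $B$ and $E$ from two copies as in Section 6.3, with $c$ as the only source constant.

Apart from $\neg goal$, an entailed query consists of $p$-atoms and contains neither copy of $c$. If the machine halts on all inputs, map the query into the least model of the first copy and replace $c^1$ by $d$. This gives an answer. If the machine diverges on $k$, the query $p(s^k(0),y)$ is entailed and has no answer. Halting on all inputs is $\Pi^0_2$-complete, so the theorem follows. ∎

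## 7. Concluding Remarks

We have characterized the function-free clausal theories for which inverse entailment is complete when examples and hypotheses are arbitrary clauses. In their models, each predicate reduces to conditions on single arguments. For richer function-free background knowledge, any completeness theorem must therefore restrict the examples or the hypotheses. For an individual example an exact test exists, but Theorems 5 and 6 show that it cannot be efficient, and that checking short hypotheses is not enough.

Two questions remain open. For weak completeness we have only the necessary conditions of Section 4, and Example 1 shows that an exact condition must admit linear orders. We have also not characterized the definite programs for which no definite hypothesis is missed on any definite example. The hypotheses in Sections 4 and 5 are in general not definite, so this case needs a different argument.

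## References

[Furukawa *et al.*, 1997] K. Furukawa, T. Murakami, K. Ueno, T. Ozaki, and K. Shimazu. On a Sufficient Condition for the Existence of Most Specific Hypothesis in Progol. JSAI Research Report SIG-FAI-9603, 56–61, 1997.

[Gottlob, 1987] G. Gottlob. Subsumption and Implication. *Information Processing Letters*, 24:109–111, 1987.

[Idestam-Almquist, 1995] P. Idestam-Almquist. Generalization of Clauses under Implication. *J. of Artificial Intelligence Research*, 3:467–489, 1995.

[Inoue, 2004] K. Inoue. Induction as Consequence Finding. *Machine Learning*, 55:109–135, 2004.

[Muggleton, 1995] S. Muggleton. Inverse Entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[Muggleton, 1998] S. Muggleton. Completing Inverse Entailment. In *Proceedings of ILP-98 (LNAI 1446)*, pages 245–249. Springer, 1998.

[Mycielski, 1955] J. Mycielski. Sur le coloriage des graphes. *Colloquium Mathematicum*, 3:161–162, 1955.

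[Plotkin, 1970] G. D. Plotkin. A Note on Inductive Generalization. *Machine Intelligence*, 5:153–163, 1970.

[Plotkin, 1971] G. D. Plotkin. *Automatic Methods of Inductive Inference.* PhD thesis, Edinburgh University, 1971.

[ten Cate and Dalmau, 2012] B. ten Cate and V. Dalmau. A Note on the Product Homomorphism Problem and CQ-Definability. arXiv:1212.3534, 2012.

[van Emde Boas, 1997] P. van Emde Boas. The Convenience of Tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363. Marcel Dekker, 1997.

[Willard, 2010] R. Willard. Testing Expressibility Is Hard. In *Proceedings of CP 2010 (LNCS 6308)*, pages 9–23. Springer, 2010.

[Yamamoto, 1997] A. Yamamoto. Which Hypotheses Can Be Found with Inverse Entailment? In *Proceedings of ILP-97 (LNAI 1297)*, pages 296–308. Springer, 1997.

[Y. Yamamoto *et al.*, 2012] Y. Yamamoto, K. Inoue, and K. Iwanuma. Inverse Subsumption for Complete Explanatory Induction. *Machine Learning*, 86:115–139, 2012.
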